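# NO EXCHANGE RULE MAKES SUCCESSIVE MINIMIZATION POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

Abstract — *The algorithm of Laurent and Carasso minimizes a maximum of affine functions, without Haar condition, by ascent in a string of nested sub-problems. For every $K$ we construct a problem with $O(K^4)$ affine functions and rational data of polynomial length, together with a starting string from which every ascending sequence of exchanges needs more than $2^K$ steps to reach the optimal value. The bound does not depend on the rule that selects the exchanges. It is caused by the ascent in the sub-problems: for any coercive maximum of $m$ affine functions, $m^{O(\log m)}$ exchanges reach the optimal value if only the principal lower bound is required not to decrease.*

The exchange methods of Stiefel [14] and of Cheney and Goldstein [5] work with a reference of $n+1$ points, which may degenerate when the Haar condition fails. Töpfer [15] proposed to minimize again over the solutions of the degenerate reference. Carasso and Laurent [4, 13] turned this idea into a general algorithm. Its state is a *string* of sets, one for each sub-problem, and its elementary step exchanges two consecutive sets so as to raise the lower bound of one sub-problem. They proved that it stops at an $\varepsilon$-solution. The proof in [13] gives no estimate of the number of steps.

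On non-degenerate problems the scheme is the simplex method. Slow examples are known there for particular pivot rules (Klee and Minty [11]; *see* [1]) and for families of rules [3]. None of them excludes a better rule. Indeed, Kalai [9] (*see* also [10]) showed that an ascending path of length $m^{O(\log m)}$ always exists, $m$ being the number of constraints. Degeneracy does not change this for the simplex method, and a degenerate vertex can even be left in linearly many pivots [12]. Exponential bounds valid for all rules have been obtained for the active-set method, with a nonlinear objective [2].

We prove here that for successive minimization such a bound holds with linear data. There are finite problems and starting strings from which **every** ascending sequence of exchanges that reaches the optimal value has length $\exp(\Omega(m^{1/4}))$ (theorem 6.1). This includes sequences chosen with full knowledge of the solution. Thus no rule makes the scheme polynomial, and the analogue of Kalai's theorem for ascending strings is false. We also prove that the quasi-polynomial bound returns as soon as the sub-problems are allowed to descend (theorem 7.1).

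The examples are degenerate and the starting string is prescribed; nothing is claimed about the simplex method or the diameter of polytopes. We use a deformed product in the spirit of [1], to which redundant inequalities are added. Redundant inequalities were used by Deza, Nematollahi, Peyghami and Terlaky [7] to bend the central path. Here they forbid every short cut of a long edge path, and the main difficulty is to achieve this with polynomially many of them (§ 5).

## 1. PROBLEM AND ASCENT METHODS

### 1.1. The minimization problem

Let $T$ be a set of $m$ points, and let $b(t)\in\mathbf R^n$, $c(t)\in\mathbf R$ for $t\in T$. Put:

$$r_t(x)=\langle x,b(t)\rangle-c(t),\qquad f(x)=\max_{t\in T}r_t(x),$$

$$\text{(P)}\qquad \alpha=\min_{x\in\mathbf R^n}f(x).$$

We assume that $f$ is coercive, i.e.:

(H) $0$ is interior to the convex hull of $b(T)$.

This is the finite, unconstrained case of the problem of [13]. An $\varepsilon$-*solution* is an $x$ with $f(x)\le\alpha+\varepsilon$.

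### 1.2. Strings

We recall some notions from [13, §§ 2, 4, 5]. A non-empty set $A\subset T$ is a *minimal convex support* (m.c.s.) of a subspace $V$ if the vectors $\lambda\in\mathbf R^A$ with $\sum\lambda(t)b(t)\in V$ form a line spanned by a vector with positive components.

A *string* is a sequence $(A_0,\dots,A_p)$ of disjoint sets, called its blocks, such that $A_i$ is a m.c.s. of $V_{i-1}$ and $V_p=\mathbf R^n$. Here $V_{-1}=\{0\}$, and $V_i$ is spanned by $b(A_0\cup\dots\cup A_i)$. The string is *regular* if no block is a single point. We call it *complete* if its blocks cover $T$. The system

$$r_t(x)=\alpha_i\qquad(t\in A_i,\ 0\le i\le p)$$

determines uniquely the *solution* $x$ and the *amounts* $\alpha_0,\dots,\alpha_p$ of the string. One has $\alpha_0\le\alpha$.

By the exchange theorem [13, §§ 4.1, 5.4], for $1\le j\le p$ the block $A_{j-1}$ splits into $B$ and $B'\neq\emptyset$ in such a way that replacing $(A_{j-1},A_j)$ by $(B\cup A_j,B')$ gives a string. This is the *exchange of rank $j$*. If $B=\emptyset$, we call it a *transposition*.

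### 1.3. Ascent methods

An exchange of rank $j$ preserves $\alpha_0,\dots,\alpha_{j-2}$. Let $\lambda$ be the positive coefficients of the new block $B\cup A_j$, with sum one. The quantity $\sum\lambda(t)r_t$ has the same value at the old and the new solution. Hence the new amount of index $j-1$ is

$$\Big(\sum_{t\in B}\lambda(t)\Big)\alpha_{j-1}+\Big(\sum_{t\in A_j}\lambda(t)\Big)\alpha_j .$$

So the vector of amounts does not decrease lexicographically if and only if $\alpha_j\ge\alpha_{j-1}$.

A sequence of strings will be called *ascending* if each of its steps is one of the following:

(a) appending a one-point block formed by an unused point, or deleting a one-point block other than $A_0$;

(b) an exchange of any rank $j$ with $\alpha_j\ge\alpha_{j-1}$;

(c) a transposition of any rank $j\ge2$, whatever the amounts.

The algorithm of [13, § 6] produces an ascending sequence, for all choices of the new points and of its decreasing tolerances $\varepsilon_i$. In its first case, the residual of the new point exceeds all the amounts, so this point is unused and its exchanges are of type (b). In its second case, the selected rank satisfies $\alpha_j+\varepsilon_j>\alpha_{j-1}+\varepsilon_{j-1}$, hence $\alpha_j>\alpha_{j-1}$. Each iteration changes $A_0$ at most once.

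When every m.c.s. of $\{0\}$ has $n+1$ points, (a) and (b) permit every improving pivot of the simplex method.

## 2. STRINGS AND FACES

By (H), the polytope

$$\Pi=\Big\{\rho\in\mathbf R^T\ \Big|\ \rho\ge0,\ \sum\rho(t)b(t)=0,\ \sum\rho(t)=1\Big\}$$

has dimension $d=m-n-1$. The *support* of a face is the set of $t$ such that $\rho(t)$ does not vanish identically on it. A *flag* is a chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_i=i$. We put $F_{-1}=\emptyset$.

**2.1. LEMMA:** *Complete strings correspond bijectively to flags of $\Pi$, the support of $F_i$ being $A_0\cup\dots\cup A_i$. The exchange of rank $j$ replaces $F_{j-1}$ by the only other face strictly between $F_{j-2}$ and $F_j$.*

*Proof:* For $D\subset T$, let $Z(D)$ be the space of linear relations between the $b(t)$, $t\in D$. The set $D$ is the support of an $i$-dimensional face if and only if $Z(D)$ has dimension $i+1$ and contains a vector positive on $D$.

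Suppose that $D$ is such a support, or is empty, and let $A$ be disjoint from $D$. Restriction to $A$ maps $Z(D\cup A)$, with kernel $Z(D)$, onto the space of those $\lambda$ for which $\sum_A\lambda(t)b(t)$ lies in the span of $b(D)$. A positive $\lambda$ has a positive preimage, since a large positive element of $Z(D)$ may be added. Thus $A$ is a m.c.s. of this span if and only if $D\cup A$ is the support of a face of the next dimension. This proves the first assertion.

The exchange changes $F_{j-1}$ and no other face. In a polytope, exactly two faces lie strictly between $F_{j-2}$ and $F_j$. ∎

### 2.2. The problem associated with a family of affine functions

It will be convenient to prescribe $\Pi$ directly. Let $\varphi_t$, $t\in T$, be affine functions on $\mathbf R^d$. Suppose that they span all affine functions, that they are all positive at some point, and that their sum is a constant $C$. Let $\Gamma$ be another affine function.

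The vectors $r\in\mathbf R^T$ satisfying

$$\sum_{t\in T}r_t\,\varphi_t=\Gamma\tag{1}$$

form an affine space of dimension $n=m-d-1$. Taking $n$ suitable components as coordinates $x$, we obtain functions $r_t(x)$, hence a problem (P). The relations between its $b(t)$ are spanned by the vectors $(\varphi_t(v))_{t\in T}$, $v\in\mathbf R^d$. Therefore (H) holds, and $v\mapsto(\varphi_t(v)/C)_{t\in T}$ identifies

$$Q=\{v\mid\varphi_t(v)\ge0,\ t\in T\}$$

with $\Pi$. By linear programming duality, $\alpha=\max_Q\Gamma/C$. For a complete string whose flag begins with the vertex $v$, equation (1) gives:

$$\alpha_0=\frac{\Gamma(v)}{C},\qquad \Gamma=\Gamma(v)+\sum_{i=1}^d(\alpha_i-\alpha_0)\sum_{t\in A_i}\varphi_t.\tag{2}$$

## 3. A LONG PATH

### 3.1. The cells

Fix $K\ge1$ and let $d=3K$. We denote the coordinates of $\mathbf R^d$ by $\xi^k_0,\xi^k_1,y^{k-1}_0$, $k=1,\dots,K$. Put $\xi^k_2=-\xi^k_0-\xi^k_1$, read the lower index of $\xi$ modulo 3, and put $\xi^0_q=0$. For $1\le k\le K$, define:

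$$\begin{gathered}
s^k_q=2\cdot16^k+\xi^k_q,\qquad e^k_q=2\cdot16^k-\xi^k_{q-1},\\
y^{k-1}_q-y^{k-1}_{q+1}=\xi^k_{\lfloor q/2\rfloor}+(-1)^q16^k-\xi^{k-1}_q .
\end{gathered}\tag{3}$$

The functions $s^k_q,e^k_q$ have period 3 in $q$. Six consecutive differences add up to zero, so $y^{k-1}_q$ has period 6. These twelve affine functions are the *slacks of cell $k$*. Let $P$ be the polyhedron on which all $12K$ slacks are non-negative.

To cell $k$ we attach the following list, in which upper indices are omitted:

$$s_0,\ y_0,\ e_0,\ y_1,\ s_1,\ y_2,\ e_1,\ y_3,\ s_2,\ \dots$$

Counting from zero, $s_q$, $e_q$, $y_q$ occupy the places $4q$, $4q+2$, $2q+1$. An entry of this list, with its unreduced index $q$, is called a *term*. A slack is thus represented by many terms. The cell is in *position* $p\ge0$ when the terms in places $p,p+1,p+2$ are set equal to zero. These three terms are then called *tight*.

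**3.2. LEMMA:** *Any positions $p_1,\dots,p_K$ determine a unique point. Its coordinates are integers, and all the other slacks are positive there. In particular it is a simple vertex of $P$.*

*Proof:* We proceed by induction on $k$, assuming that $\xi^{k-1}$ is determined and that $|\xi^{k-1}_q|\le\delta=2\cdot16^{k-1}$. The equations (3) of cell $k$ are preserved when the indices of $\xi^k,s^k,e^k$ are shifted by 1 and those of $y^{k-1},\xi^{k-1}$ by 2. So we may assume $0\le p_k\le3$.

In each case the three equations determine $\xi^k$ and then all the $y^{k-1}_q$, with integer values. If $\xi^{k-1}=0$, these values are as follows, in units of $16^k$:

| position | tight terms | $\xi_0,\xi_1,\xi_2$ | $y_0,\dots,y_5$ |
|---|---|---|---|
| 0 | $s_0,y_0,e_0$ | $-2,0,2$ | $0,1,4,3,4,1$ |
| 1 | $y_0,e_0,y_1$ | $-1,-1,2$ | $0,0,2,2,4,1$ |
| 2 | $e_0,y_1,s_1$ | $0,-2,2$ | $1,0,1,2,5,2$ |
| 3 | $y_1,s_1,y_2$ | $1,-2,1$ | $2,0,0,1,4,2$ |

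The nine other slacks are then at least $16^k$.

For general $\xi^{k-1}$, each $\xi^k_q$ moves by at most $\delta$, and each difference in (3) by at most $2\delta$. Every $y^{k-1}_q$ is at cyclic distance at most 3 from a tight one. Hence every slack moves by at most $6\delta<16^k$. Finally, $s^k_q,e^k_q\ge0$ gives $|\xi^k_q|\le2\cdot16^k$. ∎

### 3.3. The path

The *move* $k$ increases $p_k$ by one. It releases one term, makes another tight, and follows an edge of $P$. Define words of moves by:

$$W_0=\text{the empty word},\qquad W_k=k\ W_{k-1}\ k\ k\ W_{k-1}\ k .$$

Starting with all positions equal to 0, the word $W_K$ gives a path

$$v^0,\dots,v^N,\qquad N=4(2^K-1).$$

Let $I^\nu$ be the set of the $d$ slacks that vanish at $v^\nu$. Each of them is represented by exactly one tight term. We denote by $z^\nu$ the slack released on leaving $v^\nu$ ($\nu<N$), and by $a^\nu$ the slack made tight on arriving at $v^\nu$ ($\nu>0$).

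Number the copies of $W_k$ in $W_K$ by $q=0,\dots,2^{K-k}-1$. For $1\le k<K$, copy $q$ carries $p_k$ from $4q$ to $4q+4$, and it is executed while $p_{k+1}=2q+1$. When $p_{k+1}=2q$, we have $p_k=4q$.

**3.4. LEMMA:** *At every vertex of the path, and for $1\le k<K$:*

1° *if the term $s^k_q$ or $e^k_q$ is tight, so is $y^k_q$;*

2° *if the term $y^{k-1}_q$ is tight, so are $y^k_{\lfloor q/2\rfloor}$ and $y^k_{\lceil q/2\rceil}$.*

*Proof:* By § 3.3, $|p_k-4h|\le3$ implies $|p_{k+1}-2h|\le1$, which means that $y^k_h$ is tight. In case 1° we have $|p_k-4q|\le2$. In case 2° we have $|p_k-2q|\le1$, and $|2q-4h|\le2$ for $h=\lfloor q/2\rfloor$ and $h=\lceil q/2\rceil$. ∎

## 4. THE OBJECTIVE

### 4.1. Functions attached to the terms

For $0\le q\le2^{K-k}$, define by descending induction on $k$:

$$H^K_q=0,\qquad H^k_q=y^k_q+H^{k+1}_{\lfloor q/2\rfloor}+H^{k+1}_{\lceil q/2\rceil}\quad(0\le k<K).\tag{4}$$

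To each term $l$ that is tight somewhere on the path, we attach the function

$$u_l=s^k_q+H^k_q,\qquad e^k_q+H^k_q,\qquad H^k_q,$$

according as $l=s^k_q$, $e^k_q$ or $y^k_q$. For a slack $l\in I^\nu$, the notation $u_l$ refers to its tight term.

The function $u_l$ is the sum of $l$ and of a non-negative combination of slacks of higher cells. By lemma 3.4, all these slacks vanish as long as the term $l$ is tight. Hence the $u_l$, $l\in I^\nu$, form a basis of the affine functions vanishing at $v^\nu$.

Put $\gamma=\xi^K_0$. Let $\Sigma^\nu$ be the sum of the $u_l$ over $l\in I^\nu\setminus\{z^\nu\}$, or over all of $I^N$ if $\nu=N$. Our objective is

$$\Gamma=N\gamma-\Sigma^0 .$$

**4.2. LEMMA:** *For $0\le\nu\le N$ we have*

$$\Gamma=\Gamma(v^\nu)+\sum_{l\in I^\nu}\mu^\nu_l\,u_l,\tag{5}$$

*where $\mu^\nu_l>0$ for $l=z^\nu$, and $-N\le\mu^\nu_l\le-1$ for every other $l$. The vertex $v^N$ maximizes $\Gamma$ on $P$, and $\Gamma(v^{\nu+1})\ge\Gamma(v^\nu)+1$ for $\nu<N$.*

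*Proof:* We write $\equiv$ for equality up to an additive constant. From (4) and (3), with $h=\lfloor q/2\rfloor$:

$$H^k_q-H^k_{q+1}=y^k_q-y^k_{q+1}+H^{k+1}_h-H^{k+1}_{h+1}\equiv\xi^{k+1}_h-\xi^k_q+H^{k+1}_h-H^{k+1}_{h+1}.$$

By descending induction,

$$\gamma\equiv\xi^k_q+H^k_q-H^k_{q+1}\qquad(0\le k\le K,\ 0\le q<2^{K-k}).\tag{6}$$

For $0<\nu<N$, the vertex $v^\nu$ is in one of four situations:

| place of $v^\nu$ | $a^\nu$ | $z^\nu$ |
|---|---|---|
| beginning of copy $q$ of $W_k$, $1\le k<K$ | $y^k_{q+1}$ | $s^k_q$ |
| middle of copy $q$ of $W_k$, $1\le k\le K$ | $s^k_{q+1}$ | $e^k_q$ |
| end of copy $q$ of $W_k$, $1\le k<K$ | $e^k_{q+1}$ | $y^k_q$ |
| copy $q$ of $W_0$ | $y^0_{q+1}$ | $y^0_q$ |

Now $\xi^k_q\equiv s^k_q\equiv e^k_q-s^k_{q+1}\equiv-e^k_{q+1}$ for $k\ge1$, and $\xi^0_q=0$. So in all four situations (6) becomes:

$$\gamma\equiv u_{z^\nu}-u_{a^\nu}.\tag{7}$$

This also holds for $\nu=0$ and $\nu=N$ if the undefined function is omitted, because $z^0=s^K_0$ and $a^N=e^K_1$.

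The sets $I^{\nu-1}\setminus\{z^{\nu-1}\}$ and $I^\nu\setminus\{a^\nu\}$ are represented by the same terms. Thus (7) gives $\Sigma^\nu\equiv\Sigma^{\nu-1}-\gamma$, and

$$\Gamma\equiv(N-\nu)\gamma-\Sigma^\nu\equiv(N-\nu)(u_{z^\nu}-u_{a^\nu})-\Sigma^\nu .$$

This proves (5) with the stated coefficients.

For $\nu=N$ all the coefficients are negative, and $u_l\ge0$ on $P$; so $v^N$ is optimal. For $\nu<N$, evaluate (5) at $v^{\nu+1}$. There $u_{z^\nu}\ge1$, the other $u_l$ vanish, and the coefficient of $u_{z^\nu}$ is $N-\nu\ge1$. ∎

## 5. THE REDUNDANT FUNCTIONS

In view of (2) and (5), we want the functions of each block to add up to a multiple of one $u_l$. There are exponentially many $u_l$ along the path. We now assemble all of them from one small family.

For a slack $l$ of cell $k$, put

$$w_l=(N+1)^{K+1-k}.$$

Note that $w_l>K^2$.

**5.1. THEOREM:** *There is a family of $O(K^4)$ functions $\varphi_t$, $t\in T'$, with the following properties.*

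1° *Each $\varphi_t$ is a combination of a set $S(t)$ of slacks, with positive integer coefficients bounded by $2^{O(K^2)}$. One element of $S(t)$ is designated as the source of $t$, and the others belong to higher cells than the source.*

2° *Each slack is itself a member of the family.*

3° *For $l\in I^\nu$, let $G^\nu_l$ be the set of $t$ with source $l$ and $S(t)\subset I^\nu$. This set has at least two elements, it depends only on the tight term representing $l$, and*

$$\sum_{t\in G^\nu_l}\varphi_t=w_l\,u_l .\tag{8}$$

*Proof:*

*First part: expansion of $H^k_q$.* Let $k<K$. For $k\le i<K$, put $q_i=\lfloor q/2^{i-k}\rfloor$ and $\theta_i=q-2^{i-k}q_i$. Unfolding (4) one level at a time gives

$$H^k_q=\sum_{i=k}^{K-1}\Big((2^{i-k}-\theta_i)\,y^i_{q_i}+\theta_i\,y^i_{q_i+1}\Big).$$

Indeed, at each level the sum of the two coefficients doubles, and the second coefficient increases by $2^{i-k}$ exactly when $q_i$ is odd.

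Let $j$ be the least $i$ for which $q_i$ is odd, or $j=K-1$ if there is none. Let $\beta(h)\in\{0,1\}$ be the parity of $h$. Then $\theta_i=0$ for $i\le j$, while for $J>j$:

$$\theta_J=2^{j-k}+\sum_{j<i<J}\beta(q_i)2^{i-k},\qquad 2^{J-k}-\theta_J=2^{j-k}+\sum_{j<i<J}(1-\beta(q_i))2^{i-k}.$$

With the notation $\pi^J_h=y^J_h+y^J_{h+1}$, we obtain:

$$H^k_q=\sum_{i=k}^{j}2^{i-k}y^i_{2^{j-i}q_j}+\sum_{j<J<K}2^{j-k}\pi^J_{q_J}+\sum_{j<i<J<K}2^{i-k}y^J_{q_J+\beta(q_i)} .\tag{9}$$

*Second part: the family.* We include every slack, as its own source. For $l=s^K_q$ or $e^K_q$ we add $(w_l-1)\,l$, and 3° holds for these slacks.

Now let $l$ be one of the slacks $s^k_q,e^k_q,y^k_q$ with $k<K$. A *pattern* for $l$ is a pair $(j,\omega)$, with $k\le j<K$ and $\omega\in\mathbf Z/6$, such that:

- $\omega$ is odd if $j<K-1$;
- $2^{j-k}\omega$ is congruent to $q$, modulo 6 if $l=y^k_q$ and modulo 3 otherwise.

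For such a pattern, put $R=K-1-j$ and

$$D=\{l\}\cup\{y^i_{2^{j-i}\omega}\mid k\le i\le j\}.$$

Let $\sigma$ be the sum of the slacks of $D$. Let $\chi=\sum_{i=k}^j2^{i-k}y^i_{2^{j-i}\omega}$ if $l=y^k_q$; otherwise let $\chi$ be this sum plus $l$. We include, with source $l$, the functions:

$$\begin{aligned}
&\text{(i)}&&w_l\chi-l-\tbinom{R+1}{2}\sigma;\\
&\text{(ii)}&&\sigma+(2^{j-k}w_l-R+1)\,\pi^J_h&&(j<J<K,\ h\in\mathbf Z/6);\\
&\text{(iii)}&&\sigma+\pi^i_g+\pi^J_h+2^{i-k}w_l\,y^J_{h+\beta(g)}&&(j<i<J<K,\ g,h\in\mathbf Z/6).
\end{aligned}$$

The set $S(t)$ consists of the slacks written in the formula, and it always contains $D$. Their total coefficients are positive because $w_l>K^2$. Since $y^i$ belongs to cell $i+1$, property 1° holds. There are $12K$ sources, $O(K)$ patterns for each source, and $O(K^2)$ functions for each pattern.

*Third part: proof of 3°.* Let $l\in I^\nu$, and let $q$ now be the unreduced index of its tight term. The first part provides a pattern $(j,q_j\bmod6)$. By lemma 3.4, its set $D$ lies in $I^\nu$.

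No other pattern $(j',\omega)$ has this property. To see this, note that for a given $i$ the tight terms $y^i_h$ are either a single term or two with consecutive indices. Two of them whose indices agree modulo 3 therefore coincide.

Suppose that, for some $i\le j'$, the number $q/2^{i-k}$ is an integer congruent to $2^{j'-i}\omega$ modulo 3. This is true for $i=k$. Both corresponding slacks $y^i$ lie in $I^\nu$, so the congruence holds modulo 6. If $i<j'$, it follows that $q_i$ is even, and division by 2 gives the supposition for $i+1$. Thus $q_k,\dots,q_{j'-1}$ are even and $\omega=q_{j'}\bmod6$. As $\omega$ is odd or $j'=K-1$, we get $j'=j$.

For $J>j$, both $y^J_{q_J}$ and $y^J_{q_J+1}$ are tight, by lemma 3.4. Hence $G^\nu_l$ consists of $l$ and of the following functions of this one pattern:

- the function (i);
- the $R$ functions (ii) with $h=q_J$;
- the $\binom R2$ functions (iii) with $g=q_i$ and $h=q_J$.

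This set depends only on the term. In its sum, the multiples of $\sigma$ cancel, and $l$ cancels the $-l$ of (i). Each $\pi^J_{q_J}$ occurs $R-1$ times in the functions (iii), so its total coefficient is $2^{j-k}w_l$. By (9), the sum is $w_lu_l$. ∎

## 6. LENGTH OF THE ASCENDING SEQUENCES

**6.1. THEOREM:** *For every $K\ge1$ there exist a problem (P) satisfying (H), with $n<m=O(K^4)$ and rational data of $O(K^3)$ bits each, a regular string $\mathscr C^0$, and a positive integer $C=2^{O(K^2)}$, with the following property.*

*In every ascending sequence starting from $\mathscr C^0$, as long as the block $A_0$ has changed fewer than $4(2^K-1)$ times, the amount $\alpha_0$ and the solution $x$ of the current string satisfy*

$$\alpha_0\le\alpha-1/C,\qquad f(x)\ge\alpha+1/C .$$

Thus $\exp(\Omega(m^{1/4}))$ exchanges are necessary, under every rule, to reach either the value $\alpha$ or an $\varepsilon$-solution with $\varepsilon<1/C$.

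*Proof:*

*First part: the problem.* Take the family of theorem 5.1 and put

$$C=2\max_\nu\sum_{t\in T'}\varphi_t(v^\nu),\qquad \varphi_*=C-\sum_{t\in T'}\varphi_t,\qquad T=T'\cup\{*\}.$$

The slacks are bounded by $2^{O(K)}$ on the path, so $C=2^{O(K^2)}$. We have $\varphi_*\ge C/2$ on the path.

The polytope $Q$ of § 2.2 is $P\cap\{\varphi_*\ge0\}$, and it coincides with $P$ near the path. The slacks of $I^0$ and $\varphi_*$ form a basis of the affine functions. All the $\varphi_t$ are positive at interior points of $P$ near $v^0$. Thus § 2.2 applies, with the objective $\Gamma$ of § 4.1. By Cramer's rule, the data are quotients of determinants of order $3K+1$ with integer entries bounded by $2^{O(K^2)}$.

*Second part: admissible strings.* Since $v^\nu$ is a simple vertex, the flags beginning with it correspond to the orderings $(l_1,\dots,l_d)$ of $I^\nu$, the face $F_i$ being given by $l_{i+1}=\dots=l_d=0$. By lemma 2.1, $A_0$ is the set of $t$ with $\varphi_t(v^\nu)>0$. Any other $t$ has $S(t)\subset I^\nu$, and it belongs to $A_i$, where $l_i$ is the first element of $S(t)$ in the ordering.

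We call the ordering, and its string, *admissible* if for each such $t$ this first element is the source. In that case $A_i=G^\nu_{l_i}$ for $i\ge1$, and the string is complete and regular. Comparing (2), (5) and (8), we find:

$$\alpha_i-\alpha_0=\mu^\nu_{l_i}/w_{l_i}\qquad(1\le i\le d).\tag{10}$$

We define $\mathscr C^0$ by ordering $I^0$ according to increasing cells. It is admissible by 5.1, 1°.

*Third part: the possible steps.* Consider an admissible string at $v^\nu$, with $\nu<N$. We show that every ascending step leads to an admissible string at $v^\nu$ or at $v^{\nu+1}$. No step (a) is available, since the string is complete and regular.

We will use the following consequence of 5.1, 3°. A slack $l\in I^\nu$ other than $z^\nu$ keeps its term at $v^{\nu+1}$, so

$$G^{\nu+1}_l=G^\nu_l\qquad(l\in I^\nu,\ l\ne z^\nu).\tag{11}$$

In particular, the sets $S(t)$, $t\in G^\nu_l$, then contain neither $z^\nu$ nor $a^{\nu+1}$.

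*First case: an exchange of rank $j\ge2$.* It interchanges $l=l_{j-1}$ and $l'=l_j$. If $l'$ belongs to no $S(t)$ with $t\in G^\nu_l$, the new ordering is admissible.

Suppose on the contrary that $l'\in S(t)$ for some $t\in G^\nu_l$. This $t$ stays in the block of index $j-1$, so the exchange is not a transposition. Moreover $l'\ne z^\nu$: this is clear if $l=z^\nu$, and it follows from (11) otherwise. As $l'$ belongs to a higher cell than $l$, lemma 4.2 gives

$$\frac{\mu^\nu_{l'}}{w_{l'}}\le-\frac1{w_{l'}}\le-\frac{N+1}{w_l}<\frac{\mu^\nu_l}{w_l}.$$

By (10), $\alpha_j<\alpha_{j-1}$. The exchange is therefore neither of type (b) nor of type (c).

*Second case: an exchange of rank 1.* It requires $\alpha_1\ge\alpha_0$. By (10) and lemma 4.2, this forces $l_1=z^\nu$. Then $F_1$ is the edge $[v^\nu,v^{\nu+1}]$, and the exchange replaces $v^\nu$ by $v^{\nu+1}$. The new ordering is $(a^{\nu+1},l_2,\dots,l_d)$. The condition of admissibility holds for the source $a^{\nu+1}$, which comes first. It holds for the other sources by (11).

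*Fourth part: conclusion.* By induction, after $\nu<N$ changes of $A_0$ the string is an admissible string at $v^\nu$. Lemma 4.2 gives

$$\alpha-\alpha_0=\frac{\Gamma(v^N)-\Gamma(v^\nu)}{C}\ge\frac1C .$$

Evaluating (1) at $v^N$ expresses $\alpha$ as a convex combination of the $r_t(x)$. The point $*$ has weight at least $1/2$ in it, and $r_*(x)=\alpha_0$. Hence $\alpha\le(\alpha_0+f(x))/2$, and $f(x)-\alpha\ge\alpha-\alpha_0\ge1/C$. ∎

### 6.2. Application to best approximation

The same bound holds for discrete Tchebycheff approximation. Add to all the $r_t$ a constant so large that they are positive at the solutions of all admissible strings, and adjoin the functions $-r_t$. The problem becomes the minimization of $\max_t|r_t(x)|$. Its value is that of the shifted problem, because the solution of an admissible string at $v^N$ is optimal, by (10).

The new points can be appended as one-point blocks. This does not change $x$, and their amounts are negative. An exchange of such a block with the following block is a transposition. An exchange with a preceding old block is never of type (b), so it is allowed only if it is a transposition. The old blocks therefore evolve as in the proof above.

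### 6.3. Remark

Suppose that a method solves the first sub-problem exactly, by any means, and exchanges $A_0$ with a m.c.s. of $V_0$ of largest amount. Started from the first block of $\mathscr C^0$, it also follows the whole path.

Indeed, by (11) there is an admissible ordering at $v^\nu$ beginning with $z^\nu$. At its solution, the residual is largest exactly on $A_1=G^\nu_{z^\nu}$. The amount of any m.c.s. of $V_0$ is an average, with positive weights, of these residuals over its points. So $A_1$ is the only one of largest amount.

## 7. EXCHANGES WITHOUT ASCENT IN THE SUB-PROBLEMS

It remains to show that the exchange operation itself is not the cause of theorem 6.1. We use the following result of Kalai ([9]; *see* [16, § 3.3]):

*On a polytope with at most $m$ facets, given a linear function that takes distinct values at the vertices, every vertex is joined to the highest one by an increasing edge path of length $m^{O(\log m)}$. The implied constant is absolute.*

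We also use a lexicographic perturbation [6], in the form which is polar to the pulling of vertices [8].

**7.1. THEOREM:** *Let (P) satisfy (H). From every complete string, a string with $\alpha_0=\alpha$ can be reached by $m^{O(\log m)}$ exchanges, during which $\alpha_0$ never decreases.*

Any string can first be completed by steps (a). The theorem asserts that a short sequence exists; it does not give an efficient rule for finding it.

*Proof:* We may assume $d\ge1$ and $T=\{1,\dots,m\}$. For $i\ge1$, call $t_i=\min A_i$ the *leader* of $A_i$. Call the string *sorted* if $t_1<\dots<t_d$.

An exchange of rank $j$ moves all of $A_j$ into the block of index $j-1$. So we can bring the least point outside $A_0$ into $A_1$, then the least remaining point into $A_2$, and so on. This sorts any complete string in at most $d^2$ exchanges, without changing $A_0$.

*First part: sorted strings give vertices.* For small $\eta>0$, put

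$$\Pi_\eta=\{\rho\in\Pi\mid\rho(t)\ge\eta^t,\ t\in T\}.$$

Consider a sorted string. The function $\rho(t_i)$ vanishes on $F_{i-1}$ but not on $F_i$. Hence $\rho(t_1),\dots,\rho(t_d)$ are affine coordinates on the affine hull of $\Pi$. For $t\in A_i$, $i\ge1$, we have there

$$\rho(t)=\sum_{h\ge i}\lambda_h\,\rho(t_h),\qquad\lambda_i>0 .$$

It follows that, for small $\eta$, the point defined by $\rho(t_i)=\eta^{t_i}$, $1\le i\le d$, satisfies all the other inequalities of $\Pi_\eta$ strictly. It is a simple vertex of $\Pi_\eta$, and it tends to $F_0$ as $\eta\to0$.

*Second part: following an edge.* Choose a leader $t_j$, and let $L$ be the set of the other leaders. We construct a sorted string whose leaders include $L$ but not $t_j$. Its vertex is then the other end of the edge of $\Pi_\eta$ defined by $L$.

During the construction one block $A_i$, $i\ge1$, is *marked*; initially it is $A_j$. Every unmarked block $A_h$, $h\ge1$, will contain the least point of $A_h\cup\dots\cup A_d$, and these least points will form $L$.

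We first move the mark to the left. If $A_i$ is marked, we make the exchange of rank $i$, obtaining $(B\cup A_i,B')$. If $i\ge2$ and the former leader of $A_{i-1}$ lies in $B'$, we mark $B\cup A_i$ and repeat. Otherwise we mark $B'$ and end this phase. At that moment $t_j$ lies to the left of the mark, in $A_0$ or in a block whose leader belongs to $L$.

We then move the mark to the right. If the marked block $A_i$ contains the least point of $A_i\cup\dots\cup A_d$, the string is sorted and we stop. Otherwise this point is the leader of $A_{i+1}$. We make the exchange of rank $i+1$, mark the new block of index $i+1$, and repeat.

Each operation preserves the property of the unmarked blocks, and the second phase does not touch the block containing $t_j$. We have used fewer than $2d$ exchanges, at most one of them of rank 1.

*Third part: conclusion.* The graph of $\Pi_\eta$ is connected, so all its vertices come from sorted strings. The function $g(\rho)=-\sum\rho(t)c(t)$ has the value $\alpha_0$ at $F_0$, and its maximum on $\Pi$ is $\alpha$. Sorting a string at an optimal vertex shows that some sorted string has $\alpha_0=\alpha$.

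There are finitely many strings. We can therefore choose $\eta$ small, and a linear function $g'$ close to $g$ with distinct values at the vertices of $\Pi_\eta$, so that a sorted string with a larger $\alpha_0$ always gives a vertex with a larger $g'$. Along an increasing path for $g'$, the amount $\alpha_0$ does not decrease, and at the highest vertex it equals $\alpha$. We take the path given by Kalai's theorem and follow each of its edges by the second part. ∎
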